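\documentclass[aps,prl,onecolumn,notitlepage,amsfonts,amsmath]{revtex4-1}
\usepackage{amssymb}
\newcommand{\Na}{\mathrm{Na}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\rl}{\mathrm{l}}
\newcommand{\vf}{v_{\mathrm f}}
\newcommand{\wf}{w_{\mathrm f}}
\newcommand{\wu}{w_{\mathrm u}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A first-order transition between two mechanisms of spontaneous firing\\ in an excitable system with channel noise and slow recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the stochastic Morris--Lecar neuron, a spontaneous action potential can be triggered by fast sodium channels opening or by slow potassium channels closing.
We ask whether one mechanism turns into the other gradually as the ratio of the two noise strengths is varied.
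For weak noise and sufficiently slow potassium kinetics, we prove that an explicit barrier function governs both the mean firing time and the depth to which the potassium conductance falls before a spike.
We then show that the minimizer of this function can jump.
A range of depths is then avoided, and at a suitably tuned ratio one neuron fires two distinct kinds of spike.
This first-order transition occurs for every sufficiently steep sodium activation curve, provided the limiting neuron with step activation is excitable.
For suitable parameters the jump covers almost all the way from one pure mechanism to the other.
There is no transition if the resting state is close to the fold of the voltage nullcline.
There is also none in the barrier function of the standard two-variable Langevin approximations, which is always strictly convex.
\end{abstract}
\maketitle

A neuron that receives no input still fires from time to time.
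Its ion channels open and close at random, and in a small patch of membrane the resulting current can set off a spontaneous action potential (SAP) \cite{white,chow}.
These events limit the reliability of small neurons.
To predict how their rate depends on the numbers of channels, one has to know which channels cause them.

The simplest setting for this question is the Morris--Lecar (ML) model \cite{morris}.
With unit capacitance, the voltage $v$ and the open fraction $w$ of potassium channels obey
\begin{equation}\label{ml}
\dot v=F(v,w)\equiv x_\infty(v)f(v)+g(v,w),\qquad
\dot w=\beta\,[(1-w)a_\K(v)-w\,b_\K(v)].
\end{equation}
Here $f=g_\Na(v_\Na-v)$ is the full sodium current and $g=g_\rl(v_\rl-v)-w\,j(v)$, with $j=g_\K(v-v_\K)$.
Any applied current is absorbed into $v_\rl$.
We take positive conductances and $v_\K<v_\rl<v_\Na$, so that $\mathcal D=[v_\K,v_\Na]\times[0,1]$ is invariant.
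The gating functions are
\[
x_\infty=\frac{a}{1+a},\qquad a=e^{(v-v_h)/\Delta},\qquad a_\K=\frac1{b_\K}=e^{(v-v_w)/(2\Delta_w)},
\]
with slope factors $\Delta,\Delta_w>0$.

Write the voltage nullcline as $w=\psi(v)$, so that $F=j\,(\psi-w)$.
It is either monotone or N-shaped.
We call the neuron \emph{excitable} if $\psi$ has a local minimum $\wf>0$ at some $\vf$ (the \emph{fold}) and a local maximum $\wu$, and \eqref{ml} has a resting state $(v_*,w_*)$ with $v_*<\vf$ and $w_*<\wu$.
For $\wf\le w\le w_*$, let $v_-(w)\le v_+(w)$ be the points on the left and middle branches of the nullcline.
If $w$ is frozen, these are the stable voltage and the threshold.

Such a neuron can fire spontaneously in two ways.
Sodium noise can carry $v$ across the threshold while $w$ stays at $w_*$ \cite{chow,keener}.
Alternatively, potassium noise can lower $w$ to the fold, where the threshold disappears \cite{lindner,nbk}.
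Newby, Bressloff and Keener \cite{nbk} included both sources of noise.
They recovered the two mechanisms as limiting cases and computed a most likely path in an intermediate case, on which $w$ is far from constant.
Newby \cite{newby} extended this work and concluded that one mechanism accounts for SAPs in neurons of both type I and type II.
This leaves open how the two limits are joined.
Does the most likely path move continuously from one to the other, or are the mechanisms separate regimes with a sharp boundary?

In this letter we prove, for weak noise and small $\beta$, that (i) the question is decided by an explicit function of one variable, (ii) steep sodium activation forces a discontinuous switch if the neuron remains excitable in the step limit, and (iii) the switch can bypass almost all of the intermediate paths.
The corresponding function for the usual two-variable Langevin models never produces a switch.
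Proofs are in the Supplementary sections.

Past work on escape under a slowly fluctuating parameter balances the cost of the parameter's excursion against the frozen barrier \cite{kamenev,levine,assaf}, and a related picture underlies saddle avoidance \cite{berez,borner}.
We borrow this idea, and Theorem~\ref{t1} justifies it for the channel model.
In the Gaussian models of \cite{levine,assaf}, the optimal excursion is a smooth function of the ratio of noise strengths.
Bifurcations and abrupt exchanges of optimal paths are known in other systems \cite{maier,baule,intermittent,pulse}.
To our knowledge, none has been found between the two mechanisms of channel-noise firing.

We use the stochastic model of \cite{nbk}.
With $n$ of $N$ sodium channels and $m=Mw$ of $M$ potassium channels open,
\begin{equation}\label{pdmp}
\dot v=\frac nN f(v)+g(v,w).
\end{equation}
Each sodium channel opens at rate $a(v)/\epsilon$ and closes at rate $1/\epsilon$.
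Each potassium channel opens at rate $\beta a_\K(v)$ and closes at rate $\beta b_\K(v)$.
The weak noise limit is $\epsilon\to0$ with $N\ge1$ fixed and
\[
\mu=\epsilon M
\]
of order one; up to the unit of time, $\mu$ is the parameter $1/\lambda_M$ of \cite{nbk}.
Changing $\mu$ leaves \eqref{ml} unchanged.
Potassium noise dominates for small $\mu$, and sodium noise for large $\mu$.

Fix a detection voltage $v_d\in(\vf,v_\Na)$ such that $\psi(v_d)>w_*$ and rest is the only fixed point with $v\le v_d$.
Any value slightly above $v_+(w_*)$ qualifies, and the second condition is automatic if there is only one fixed point, as in \cite{nbk}.
Start the process within a small distance $r$ of rest, and let $\tau$ be the first time that $v\ge v_d$.
The \emph{depth} $W$ of the spike is the least value of $w$ between the last visit to this $r$-neighborhood and $\tau$.
The pure sodium mechanism has $W=w_*$, and the pure potassium mechanism has $W=\wf$.

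The cost of lowering the open fraction to $w$ along the left branch \cite{nbk}, and the cost of crossing the threshold at frozen $w$ \cite{keener}, are
\begin{equation}\label{KU}
K(w)=\int_w^{w_*}\left[\frac{v_-(u)-v_w}{\Delta_w}-\ln\frac{u}{1-u}\right]du,\qquad
U(w)=N\int_{v_-(w)}^{v_+(w)}\left[\frac1{f+g}+\frac ag\right]dv .
\end{equation}
Define the barrier function and its minimum by
\begin{equation}\label{B}
B_\mu(w)=\mu K(w)+U(w),\qquad E(\mu)=\min_{\wf\le w\le w_*}B_\mu(w),
\end{equation}
and extend $B_\mu$ continuously by constants outside $[\wf,w_*]$.

\begin{theorem}\label{t1}
Let the neuron be excitable, let $\mathcal M\subset(0,\infty)$ be a compact interval, and let $\eta>0$.
For all sufficiently small fixed $r,\beta>0$ there is $\epsilon_0>0$ such that, if $\epsilon<\epsilon_0$ and $\mu=\epsilon M\in\mathcal M$,
\[
|\epsilon\ln\Ex\tau-E(\mu)|\le\eta,\qquad
\Pr[B_\mu(W)>E(\mu)+\eta]\le e^{-\eta/(2\epsilon)}.
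\]
\end{theorem}

As $\mu$ increases from $0$ to $\infty$, the minimizers of $B_\mu$ move monotonically from $\wf$ to $w_*$.
We call an interval $[w',w'']\subset(\wf,w_*)$ with $w'<w''$ a \emph{gap} if it contains no minimizer for any $\mu$.
Each gap has a \emph{transition point} $\mu_c$.
All minimizers lie below the gap for $\mu<\mu_c$, all lie above it for $\mu>\mu_c$, and at $\mu_c$ there are minimizers on both sides.
The \emph{jump} is the distance between the nearest two minimizers on opposite sides at $\mu_c$.
The function $E$ has a corner at $\mu_c$, so the transition is of first order.
It is visible in the stochastic process at a fixed positive value of $\beta$.

\begin{corollary}\label{c1}
Let $[w',w'']$ be a gap, let $\eta>0$, and let $\mathcal M$ contain $[\mu_c-\eta,\mu_c+\eta]$.
For sufficiently small fixed $r$ and $\beta$, the following hold as $\epsilon\to0$, uniformly for $\mu\in\mathcal M$.
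The probability that $W\in[w',w'']$ tends to zero.
If $\mu\le\mu_c-\eta$ then $\Pr[W<w']\to1$, and if $\mu\ge\mu_c+\eta$ then $\Pr[W>w'']\to1$.
Moreover, for every large $M$ one can choose $\epsilon$ with $|\epsilon M-\mu_c|<\eta$ so that both probabilities tend to $1/2$ as $M\to\infty$.
\end{corollary}

It remains to decide whether gaps exist.
There are two familiar situations in which they do not.

\begin{proposition}\label{p1}
An excitable neuron has a gap if and only if $\Lambda=U'/|K'|$ is not monotone on $(\wf,w_*)$.
There is no gap if $w_*-\wf$ is below a positive bound that does not depend on the potassium kinetics.
\end{proposition}

For the second situation, replace the channels by independent white noises in \eqref{ml}, with diffusion coefficients $\epsilon D(v)>0$ for $v$ and $\beta D_w/M$ for $w$.
Let $D_w$ be a positive constant or the system-size value $[(1-w)a_\K+wb_\K]/2$.
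This covers additive noise, and also the quasi-steady-state approximation $D=x_\infty(1-x_\infty)^2f^2/N$ \cite{keener}.
The integrands of $K$ and $U$ in \eqref{KU} become $[(1-w)a_\K-wb_\K]/D_w$ on the left branch and $-F/D$, respectively.

\begin{proposition}\label{p2}
For these Langevin models of an excitable neuron, the barrier function is strictly convex on $[\wf,w_*]$ for every $\mu>0$, and there is no gap.
\end{proposition}

Discrete channels behave differently.
Where sodium channels rarely open, the integrand of $U$ is close to $N/(f+g)$, which is the cost of holding all of them open while the membrane charges.
The barrier is then roughly proportional to the distance $v_+-v_-$.
This distance tends to be concave in $w$, because $v_-$ saturates at $v_\K$ and the threshold rises only logarithmically (compare \cite{brette}).
Closing a few potassium channels therefore helps little, while closing many helps a great deal.

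To make this precise, let $s(w)=g_\rl+g_\K w$ and let $V(w)=(g_\rl v_\rl+g_\K wv_\K)/s$ be the passive voltage.
For step activation ($\Delta=0$), the fold $w_0$ and the resting value $\bar w$ are given by
\[
V(w_0)=v_h,\qquad \ln\frac{\bar w}{1-\bar w}=\frac{V(\bar w)-v_w}{\Delta_w}.
\]
We say that the step neuron is excitable if
\begin{equation}\label{S}
v_\K<v_h<v_\rl,\qquad w_0<\bar w,\qquad f(v_h)+g(v_h,\bar w)>0 .
\end{equation}
Its two costs, and the ratio at which they trade off, are
\[
K_0(w)=\int_w^{\bar w}\left[\frac{V(u)-v_w}{\Delta_w}-\ln\frac u{1-u}\right]du,\quad
U_0(w)=N\int_{V(w)}^{v_h}\frac{dv}{f+g},\quad
R(w)=\frac{U_0(w)}{K_0(w_0)-K_0(w)}.
\]
The function $R$ extends to a continuous positive function on $[w_0,\bar w]$.

\begin{theorem}\label{t2}
Fix all parameters except $\Delta$, and assume \eqref{S}.
There are $c,C>0$ such that, for all small $\Delta$, the neuron is excitable and
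\[
\left[\wf+C\Delta,\ \wf+c\sqrt{\Delta\ln(1/\Delta)}\right]
\]
is a gap.
As $\Delta\to0$, its transition point tends to $\mu_0=\min R$.

(a) If $R(w_0)>\mu_0$, the jump stays bounded away from zero.

(b) If $w_0$ is the only minimizer of $R$ and $\kappa=U_0''(w_0)+\mu_0K_0''(w_0)>0$, the jump is asymptotic to
\[
\sqrt{\frac{N\,\Delta\ln(1/\Delta)}{\kappa\,f(v_h)}}\,.
\]
\end{theorem}

Both cases occur: (a) for a weak leak, and (b) when $\bar w$ is close to $w_0$.
In case (b) the minimizer for the step neuron leaves the fold continuously, and it is the smoothing of the step that creates the jump.
At the other extreme, almost nothing survives between the two pure mechanisms.

\begin{theorem}\label{t3}
For every $\eta\in(0,1/2)$ there is an excitable ML neuron with exactly one fixed point for which
$[\wf+\eta(w_*-\wf),\,w_*-\eta(w_*-\wf)]$ is a gap and, for every $\mu>0$,
\[
(1-\eta)\min\{\mu K(\wf),\,U(w_*)\}\le E(\mu)\le\min\{\mu K(\wf),\,U(w_*)\}.
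\]
\end{theorem}

In such a neuron the two noises hardly cooperate.
The barrier computed with $w$ frozen at rest is accurate, to relative error $\eta$, as soon as it is the smaller of the two pure barriers.

Extreme parameters are not needed for a gap.
Take the textbook values \cite{ermentrout} $g_\Na=4.4$, $g_\K=8$, $v_\Na=120$, $v_\K=-84$, $v_h=-1.2$, $\Delta=9$ and $\Delta_w=15$, in mS/cm$^2$ and mV.
Let potassium dominate the resting conductance by setting $g_\rl=0.2$, $v_\rl=16$ and $v_w=-68$.
This neuron has one fixed point, with $\wf\approx0.057$ and $w_*\approx0.35$.
Evaluating a closed formula gives $\Lambda(0.075)\approx0.243N$ and $\Lambda(0.175)\approx0.204N$, so the criterion of Proposition~\ref{p1} is met.
Numerically, the minimizer jumps from about $0.064$ to about $0.19$ at $\mu_c\approx0.21N$.
The corresponding points of the left branch, near $-52$ and $-72$ mV, are $20$ mV apart.

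To summarize, the two mechanisms of spontaneous firing can be separate regimes when noise is weak and recovery is slow.
The boundary between them comes from the nonconvexity of the sodium barrier, which two-variable Langevin approximations remove.
Our results have three limitations.
We give no numerical bound on how small $\beta$ must be, and the bound may depend on $\Delta$.
We make no claim about the particular parameter values of \cite{nbk}.
Finally, Proposition~\ref{p2} does not cover diffusion models that keep the sodium gate as a third variable.
It would be interesting to follow the transition to larger $\beta$ and learn whether it ends at a critical point.

\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section{Supplementary: the barrier function}

\emph{The nullcline.}
Put $P=x_\infty f+g_\rl(v_\rl-v)$, so that $\psi=P/j$.
Then $\psi'$ has the sign of $(v-v_\K)P'-P$.
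This quantity is negative at $v_\K$ and at $v_\Na$, and its derivative is
\[
(v-v_\K)\,x_\infty'\,[(1-2x_\infty)f/\Delta-2g_\Na].
\]
The bracket changes sign at most once, from positive to negative, because $(1-2x_\infty)f$ decreases for $v<v_h$ and is nonpositive afterwards.
Hence $\psi$ is monotone or N-shaped, and in the second case $\psi'$ vanishes only at the two extrema.

From now on the neuron is excitable.
For $\wf\le w\le w_*$ and $v\le v_d$, we have $F\le0$ exactly on $[v_-,v_+]$, and $g<0$ there.
Also $f+g>0$ for these $v$ and $w$, since $f+g$ decreases in $v$ and exceeds $F>0$ at $v_d$.
For $v_*<v\le v_+(w_*)$ we have $\psi(v)\le w_*$, while the $w$ nullcline lies above $w_*$.
Thus admissible detection voltages exist.

\emph{The Hamiltonians.}
Following \cite{nbk,newby,faugeras}, let $A(v,p)>0$ be the smooth solution of
\begin{equation}\label{A}
a(A-1)+1-A^{-1}=pf/N,
\end{equation}
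and set
\[
H(v,w,p)=pg+Na(A-1),\qquad h(v,w,q)=(1-w)a_\K(e^q-1)+wb_\K(e^{-q}-1).
\]
Differentiating \eqref{A} gives $H_p=g+\tilde xf$, where $\tilde x=aA/(aA+A^{-1})$.
So $H$ is strictly convex in $p$ for $v<v_\Na$, with $H=0$ and $H_p=F$ at $p=0$.
Likewise $h$ is strictly convex in $q$ and vanishes at $q=0$.
For $g<0<f+g$ and $0<w<1$, the other zeros are
\begin{equation}\label{zeros}
p_*(v,w)=N\left[\frac1{f+g}+\frac ag\right],\qquad q_*(v,w)=\ln\frac w{1-w}-\frac{v-v_w}{\Delta_w}.
\end{equation}
Let $p_+(v,w)$ equal $p_*\ge0$ on $[v_-,v_+]$ and zero elsewhere.
Then $U=\int p_+\,dv$ and $K'(w)=q_*(v_-(w),w)$.

\emph{Minimizers.}
Since $v_-$ decreases, $K'$ increases strictly, and it vanishes at $w_*$.
Since $p_*=0$ at $v_\pm$,
\begin{equation}\label{Up}
U'(w)=N\int_{v_-}^{v_+}j\left[\frac1{(f+g)^2}+\frac a{g^2}\right]dv .
\end{equation}
This is positive for $w>\wf$ and tends to zero at the fold.
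Hence all minimizers of $B_\mu$ lie in $(\wf,w_*)$.
They tend to $\wf$ as $\mu\to0$ and to $w_*$ as $\mu\to\infty$.

If $w$ and $\tilde w$ are minimizers for $\mu<\tilde\mu$, adding the two optimality inequalities gives $K(\tilde w)\le K(w)$, so $\tilde w\ge w$.
Given a gap, let $\mu_c$ be the supremum of the $\mu$ that have a minimizer below it.
Monotonicity places the minimizers as stated for $\mu\ne\mu_c$, and limits from the two sides give minimizers on both sides at $\mu_c$.
Their distinct values of $K$ are supergradients of the concave function $E$, which therefore has a corner.

\emph{Proof of Proposition~\ref{p1}.}
We have $B_\mu'=|K'|(\Lambda-\mu)$, where $\Lambda$ is real analytic with limits $0$ at $\wf$ and $\infty$ at $w_*$.
If $\Lambda$ is monotone, it is strictly increasing, and each $w$ is the minimizer for $\mu=\Lambda(w)$.
Otherwise $\Lambda'<0$ on some closed interval.
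Any critical point of $B_\mu$ in that interval is a strict local maximum, so the interval is a gap.

The integrand in \eqref{Up} is smooth and positive near the fold, while $v_+'\to+\infty$ and $v_-'\to-\infty$ there.
Hence $U''\to+\infty$, and $U$ is convex on an interval starting at $\wf$ that does not depend on the potassium kinetics.
If $w_*$ lies in this interval, $\Lambda$ increases. $\square$

\emph{Proof of Proposition~\ref{p2}.}
The Langevin version of $U$ is $\int_{v_\K}^{v_d}(j/D)\max\{w-\psi(v),0\}\,dv$, which is convex in $w$.
For constant $D_w$, the Langevin version of $K'$ is proportional to $wb_\K(v_-)-(1-w)a_\K(v_-)$.
For the system-size $D_w$, it is $2\tanh(K'/2)$.
Both increase strictly, so the barrier function is strictly convex.
Its unique minimizer depends continuously on $\mu$ and tends to $\wf$ and $w_*$ at the two extremes, so there is no gap. $\square$

\section{Supplementary: exit time estimates}

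We prove Theorem~\ref{t1} by the cycle method of Freidlin and Wentzell \cite{fw}, using explicit perturbed test functions \cite{feng} in place of a large deviation principle.
All estimates are uniform in $\mu\in\mathcal M$ and in the initial state.
Constants in $O(\cdot)$ may depend on $\beta$ and $r$ but not on $\epsilon$.
Put $\gamma=\eta/20$, and fix an admissible detection voltage $v_d'>v_d$.

\emph{Step 1: averaging and change of measure.}
Take smooth functions $p(v)$ and $q(w)$.
Multiply the sodium opening and closing rates by $A(v,p(v))^{\pm1}$, and the potassium rates by $e^{\pm q(w)}$.
For this tilted process, the drifts of
\[
v+\frac{\epsilon nf}{N(aA+A^{-1})}\qquad\text{and}\qquad w
\]
equal the right-hand sides of
\begin{equation}\label{avg}
\dot v=H_p(v,w,p(v)),\qquad \dot w=\beta h_q(v,w,q(w))
\end{equation}
up to $O(\epsilon)$.
Their martingale parts have jumps of size $O(\epsilon)$ at total rate $O(1/\epsilon)$.
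By Bernstein's martingale inequality and Gronwall's lemma, on a fixed time interval the process stays within any fixed distance of the solution of \eqref{avg} with probability at least $1-e^{-c/\epsilon}$, for some $c>0$.
The choice $p=q=0$ gives the original process and \eqref{ml}.

The relative entropy $\mathcal S$ of the tilted law on $[0,T]$ with respect to the original law is the expected time integral of
\[
\epsilon^{-1}\left[(N-n)a(A\ln A-A+1)+n(1-A^{-1}-A^{-1}\ln A)\right]+\beta M(qh_q-h).
\]
The bracket is affine in $n$.
A corrector linear in $n$, as above, lets us replace $n$ by $N\tilde x$ with an error $O(\epsilon)$ in $\epsilon\mathcal S$.
The logarithms then cancel, and by \eqref{A} the bracket becomes $pH_p-H$.
Thus, along the solution of \eqref{avg},
\begin{equation}\label{ent}
\epsilon\mathcal S=\int_0^T[(pH_p-H)+\mu\beta(qh_q-h)]\,dt+o(1).
\end{equation}
By the entropy inequality, an event of tilted probability $\tilde P$ has original probability at least $\exp[-(\mathcal S+\ln2)/\tilde P]$.
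All of this remains true if $p$ and $q$ are changed at a fixed time.

\emph{Step 2: return to rest.}
For small $\beta$, we claim that for every neighborhood of rest and every $L$ there is $T$ such that, for small $\epsilon$,
\begin{equation}\label{return}
\Pr[\text{the process neither fires nor enters the neighborhood by time }T]\le e^{-L/\epsilon}.
\end{equation}
Rest is asymptotically stable, since the Jacobian there has negative trace and positive determinant.
Fix $\hat v\in(v_*,\vf)$ and $\alpha>0$ with $w_*-\alpha(v_*-v_\K)>\psi(\hat v)$, and let
\[
\Gamma=\{(v,w)\in\mathcal D:\ v\le\hat v,\ w\ge w_*-\alpha(\min\{v,v_*\}-v_\K)\}.
\]
On the closed sloping edge $F>0$, so the flow points inward for small $\beta$.
On the lower horizontal edge $\dot w>0$, and on the edge $v=\hat v$ we have $\dot v<0$.
So $\Gamma$ is forward invariant.
It contains no periodic orbit by Dulac's criterion, because the vector field divided by $j$ has divergence $\psi'-\beta(a_\K+b_\K)/j<0$.

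A periodic orbit in $\{v\le v_d'\}$ would surround rest.
It would then meet $[v_\K,v_*]\times\{w_*\}\subset\Gamma$, which is impossible.
By the Poincar\'e--Bendixson theorem, every solution of \eqref{ml} either converges to rest or passes $v_d'$.
By compactness, it passes $v_d'$ or enters a given open ball around rest within a uniform time.
Step 1 and repeated use of the Markov property give \eqref{return}.

\emph{Step 3: upper bound on $\Ex\tau$.}
Fix $w_1\in(\wf,w_*)$ and a small $\rho>0$.
We steer \eqref{avg} from rest to firing in two stages.

First take $p=0$ and $q=q_*(v_-(w),w)-\rho$ near $[w_1,w_*]$.
On the left branch $q$ lies below both zeros of $h$, so $h>0$ and $h_q<0$.
The reduced slow flow therefore goes from $w_*$ to $w_1$ in a time $T_1/\beta$.
This part of the branch is uniformly attracting.
By Tikhonov's theorem, as $\beta\to0$ the solution at that time tends to $(v_-(w_1),w_1)$.
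Its cost \eqref{ent} tends to a limit that is at most $\mu\int_{w_*}^{w_1}q\,dw\le\mu[K(w_1)+\rho]$.

Next take $q=0$ and a smooth $p$ with $p_+(v,w_1)<p<p_+(v,w_1)+\rho$ on $[v_\K,v_d']$.
At $w=w_1$, strict convexity gives $pH_p>H>0$.
The frozen flow thus reaches $v_d'$ in a finite time, at a cost of at most $\int p\,dv\le U(w_1)+\rho(v_\Na-v_\K)$.
During that time $w$ changes by an amount that vanishes with $\beta$.

For small $\rho$, and then small $\beta$, the combined solution ends beyond $v_d$ and costs less than $B_\mu(w_1)+\gamma$.
For each such $\beta$, the same holds from a neighborhood of rest.
By Steps 1 and 2, from any state the process fires within a fixed time with probability at least $e^{-[B_\mu(w_1)+2\gamma]/\epsilon}$.
Finitely many values of $w_1$ suffice to come within $\gamma/2$ of $E(\mu)$ for all $\mu\in\mathcal M$.
The Markov property now gives, for small $\epsilon$,
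\begin{equation}\label{upper}
\Ex\tau\le e^{[E(\mu)+3\gamma]/\epsilon}.
\end{equation}

\emph{Step 4: the cost of firing at a given depth.}
Divide $[\wf,w_*]$ into finitely many cells, so short that on each cell $[w_1,w_2]$
\begin{equation}\label{mesh}
\mu K(w_2)+U(w_1)\ge\max_{[w_1,w_2]}B_\mu-\gamma .
\end{equation}
Assign values below $\wf$ to the lowest cell and values above $w_*$ to the highest.
We claim that for small $r$ and $\beta$, any fixed $T$, and any start within $3r$ of rest,
\begin{equation}\label{cell}
\Pr\Big[\tau\le T,\ \min_{t\le\tau}w(t)\text{ belongs to the cell}\Big]\le e^{-[\mu K(w_2)+U(w_1)-\gamma]/\epsilon}
\end{equation}
for small $\epsilon$.

For smooth $\Psi(v,w)$, put $\phi_\Psi=A(v,\Psi_v)^ne^{\Psi/\epsilon}$.
By \eqref{A}, the generator $\mathcal L$ of the original process satisfies
\begin{equation}\label{gen}
\mathcal L\phi_\Psi/\phi_\Psi=\epsilon^{-1}\mathcal H[\Psi]+O(1),\qquad
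\mathcal H[\Psi]=H(v,w,\Psi_v)+\beta\mu\,h(v,w,\Psi_w/\mu).
\end{equation}
We construct $\Psi=u(v)+\mu k(w)+\chi(v,w)$ with $\mathcal H[\Psi]\le0$.

Choose a smooth $u$ that vanishes for $v\le v_-(w_1)$, with $0\le u'\le p_+(v,w_1)$ and $u(v_d)\ge U(w_1)-\gamma/3$.
For $p\ge0$, $H$ is nonincreasing in $w$, so $\mathcal H[u]\le0$ for $w\ge w_1$.
For the lowest cell $u=0$, and the restriction $w\ge w_1$ is dropped here and below.

For the highest cell take $k=\chi=0$.
Otherwise choose a smooth $k$ with $k(w_*)=0$ whose derivative has compact support $\Sigma\subset(w_2,w_*)$.
Require $K'<k'\le0$ on $\Sigma$, and $\mu k(w_2)\ge\mu K(w_2)-\gamma/3$ for $\mu\in\mathcal M$.
Since $q_*(v,w)=K'(w)+(v_-(w)-v)/\Delta_w$, we have $h(v,w,k')\le0$ outside the compact set
\[
\mathcal C=\{(v,w)\in\mathcal D:\ w\in\Sigma,\ v\le v_-(w)-\delta\},\qquad \delta=\Delta_w\min_\Sigma(k'-K')>0 .
\]
The term $\chi$ deals with $\mathcal C$.
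Choose a smooth $\ell(w)$ with $\ell<v_-$ on $(w_2,w_*)$, with $\ell>v_--\delta$ on $\Sigma$, and with $\ell<v_\K$ outside a compact subset of $(w_2,w_*)$.
Put $\chi=\varphi(\ell(w)-v)$, where $\varphi$ is smooth, vanishes on $(-\infty,0]$, and has $\varphi'>0$ on $(0,\infty)$.

Where $v\ge\ell(w)$, both terms of $\mathcal H[\Psi]$ are nonpositive for $w\ge w_1$.
Where $v<\ell(w)$, we have $u'=0$ and $F\ge F_0$ for some $F_0>0$.
After scaling $\varphi$ down, $H(v,w,-\varphi')\le-F_0\varphi'/2$ there.
Also $\mu h(v,w,k'+\ell'\varphi'/\mu)\le C_1\varphi'$, because $h$ is locally Lipschitz, $h(v,w,k')\le0$ off $\mathcal C$, and $\varphi'$ has a positive lower bound on $\mathcal C$.
Neither $F_0$ nor $C_1$ depends on $\beta$.
Hence $\mathcal H[\Psi]\le0$ for $w\ge w_1$ once $\beta\le F_0/(2C_1)$.

Take $r$ so small that every $\Psi$ vanishes within $3r$ of rest and $w_*-3r$ is interior to the highest cell.
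Follow $\phi_\Psi$ until the first time that $w\le w_2$, and follow $e^{\mu k(w_2)/\epsilon}\phi_u$ afterwards.
The two functions agree on $\{w\le w_2\}$.
Stop at $\min\{\tau,T\}$, or earlier if $w<w_1$.
By \eqref{gen}, this process multiplied by $e^{-C_2t}$ is a nonnegative supermartingale, for some $C_2$ independent of $\epsilon$.
It starts at $1$.
On the event in \eqref{cell}, its final value is at least a positive constant times $e^{[\mu k(w_2)+u(v_d)]/\epsilon}$.
This proves \eqref{cell}.

\emph{Step 5: cycles.}
An excursion begins when the distance from rest first reaches $2r$ after a visit to the $r$-neighborhood, and ends at the next such visit.
Let $\nu$ be the number of excursions begun before $\tau$.
By Step 1, the conditional mean waiting time before each excursion is at least some $t_0>0$, so $t_0\Ex\nu\le\Ex\tau$.
The least value of $w$ on the last excursion either equals $W$ or lies, together with $W$, in the highest cell.

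Apply \eqref{cell} at the start of each excursion, and use \eqref{return} with large $L$ for excursions that neither fire nor end within time $T$.
With \eqref{mesh}, the strong Markov property gives, for each cell,
\[
\Pr[W\text{ belongs to the cell}]\le\frac{2\,\Ex\tau}{t_0}\exp\Big[-\Big(\max_{[w_1,w_2]}B_\mu-2\gamma\Big)\Big/\epsilon\Big].
\]
Summing over all cells yields $\Ex\tau\ge e^{[E(\mu)-3\gamma]/\epsilon}$.
Now sum only over the cells with $\max B_\mu>E(\mu)+\eta$ and use \eqref{upper}.
The result is at most $e^{-(\eta-6\gamma)/\epsilon}$, which proves Theorem~\ref{t1}. $\square$

\emph{Proof of Corollary~\ref{c1}.}
The continuous function $B_\mu(w)-E(\mu)$ has a positive minimum on each of the following compact subsets of $\mathcal M\times[0,1]$:
\[
\{w'\le w\le w''\},\qquad\{\mu\le\mu_c-\eta,\ w\ge w'\},\qquad\{\mu\ge\mu_c+\eta,\ w\le w''\}.
\]
Theorem~\ref{t1}, with a tolerance below these minima, gives the three limits.
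For fixed $M$ the jump rates are bounded and continuous in $\epsilon$, so the law on $[0,T]$ is continuous in $\epsilon$ in total variation.
By \eqref{upper}, $\Pr[\tau>T]\to0$ as $T\to\infty$, uniformly for $\epsilon M\in\mathcal M$.
Thus $\Pr[W<w']$ is continuous in $\epsilon$, and for large $M$ it takes the value $1/2$ at some $\epsilon$ with $|\epsilon M-\mu_c|<\eta$. $\square$

\section{Supplementary: steep sodium activation}

\emph{A closed formula.}
We have $g=-s(v-V)$ and $f+g=f(V)-G(v-V)$, where $G=g_\Na+s$.
Put
\[
y=\frac{v-V}\Delta,\qquad\theta=\frac{G\Delta}{f(V)},\qquad\zeta=\frac{v_h-V}\Delta+\ln\frac{s\Delta}{f(V)} .
\]
Then $p_*=[N/f(V)]\,[(1-\theta y)^{-1}-e^{y-\zeta}/y]$.
The points $v_\pm$ correspond to the two smallest positive roots $y_\pm$ of
\begin{equation}\label{roots}
y-\ln y+\ln(1-\theta y)=\zeta ,
\end{equation}
and
\begin{equation}\label{closed}
U=\frac NG\ln\frac{1-\theta y_-}{1-\theta y_+}-\frac{N\Delta}{f(V)}\,Q,\qquad
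Q=\int_{y_-}^{y_+}\frac{e^{y-\zeta}}y\,dy=e^{-\zeta}[\operatorname{Ei}(y_+)-\operatorname{Ei}(y_-)].
\end{equation}

\emph{Excitability.}
Assume \eqref{S} and let $\Delta\to0$.
The nullcline lies between the decreasing functions $\psi_0=g_\rl(v_\rl-v)/j$ and $\psi_1=\psi_0+f/j$.
It tends to $\psi_0$ for $v<v_h$ and to $\psi_1$ for $v>v_h$.
So it is eventually N-shaped, the voltages of both extrema tend to $v_h$, and $\wf\to w_0$ and $\wu\to\psi_1(v_h)>\bar w$.
The increasing $w$ nullcline meets the left branch at a point that tends to $(V(\bar w),\bar w)$.
Hence the neuron is excitable for small $\Delta$.
It has no other fixed point if, in addition, the $w$ nullcline lies above $\psi_1$ at $v_h$.

\emph{Expansion of the barrier.}
Write $w=\wf+\xi$.
All estimates below are uniform on $[\wf,w_*]$.
Since $v_+\to v_h$, condition \eqref{S} bounds $1-\theta y_+=(f+g)(v_+,w)/f(V)$ away from zero.
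The left side of \eqref{roots} has a critical point in $[y_-,y_+]$, at which $y(1-\theta y)=1$.
Hence $y_+\ge1$ and $y_-=O(1)$, and at the fold $\zeta=O(1)$.

The function $Z=\Delta\zeta$ equals $v_h-V+O(\Delta\ln(1/\Delta))$ in $C^2$ near $[w_0,\bar w]$, and $V'<0$.
So $\zeta(w)-\zeta(\wf)$ lies between two positive multiples of $\xi/\Delta$.
By \eqref{roots}, $y_+-\ln y_+=\zeta+O(1)$.
It follows that $y_+$ is comparable to $1+\xi/\Delta$, and then that
\[
y_+=\zeta+\ln(1+\xi/\Delta)+O(1).
\]
The integrand of $Q$ is at most $(1-\theta y)^{-1}=O(1)$, and its logarithmic derivative is at least $1/2$ for $y\ge2$.
Therefore $Q=O(1)$.
Expanding the logarithm in \eqref{closed} about $y_+=\zeta$ gives
\[
U(w)=\tilde U(w)+\frac{N\Delta\ln(1+\xi/\Delta)}{f(v_h)+g(v_h,w)}+O(\Delta),\qquad
\tilde U=-\frac NG\ln\left(1-\frac{GZ}{f(V)}\right),
\]
and $\tilde U\to U_0$ in $C^2$.
Also $v_-=V+O(\Delta)$, so $K=K_0-K_0(w_*)+O(\Delta)$.
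For bounded $\mu$ we conclude that
\begin{equation}\label{exp}
b(\xi)\equiv B_\mu(\wf+\xi)=\tilde b(\xi)+\frac{N\Delta\ln(1+\xi/\Delta)}{f(v_h)+g(v_h,w)}+O(\Delta),
\end{equation}
where $\tilde b(\xi)-(\mu K_0+U_0)(w_0+\xi)\to0$ in $C^2$.

Consider a sequence along which $\Delta\to0$, $\xi\to0$ and $\xi/\Delta\to\infty$, with $\mu$ bounded.
Fix $t>0$ with $t\ne1$, and recall that $g(v_h,w_0)=0$.
By \eqref{exp} and the remainder formula for linear interpolation,
\begin{equation}\label{chord}
\frac{b(t\xi)-(1-t)b(0)-t\,b(\xi)}{1-t}
=\left(\frac N{f(v_h)}+o(1)\right)\Delta\ln\frac\xi\Delta-\frac t2\,\tilde b''(\xi')\,\xi^2
\end{equation}
for some $\xi'\to0$.
If $\xi$ minimizes $b$ and $t>1$, the left side is nonpositive.
If $\xi$ minimizes $b$, $b(0)=b(\xi)+O(\Delta)$ and $t<1$, the left side is at least $-O(\Delta)$.

\emph{Proof of Theorem~\ref{t2}.}
For fixed $\mu>\mu_0$, the point $w_0$ does not minimize $\mu K_0+U_0$.
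By \eqref{exp}, the minimizers of $B_\mu$ then stay a fixed distance from the fold.
By monotonicity, it suffices to prove the gap property for $\mu\le\mu_0+1$.

If no constants $c$ and $C$ worked, there would be a sequence of minimizers with $\Delta\to0$, $\xi/\Delta\to\infty$ and $\xi^2=o(\Delta\ln(1/\Delta))$.
Equation \eqref{chord} with $t=2$ gives $\xi^2\ge c'\Delta\ln(\xi/\Delta)$ for some $c'>0$.
Then eventually $\xi\ge\sqrt\Delta$, so $\xi^2\ge(c'/2)\Delta\ln(1/\Delta)$.
This contradiction proves that the gap exists.
The first paragraph of the proof also shows that $\limsup\mu_c\le\mu_0$.

Now set $\mu=\mu_c$, and let $\xi$ be any minimizer above the gap.
There is also a minimizer below $C\Delta$, so \eqref{exp} gives $b(\xi)=b(0)+O(\Delta)$.
Since $\xi/\Delta\to\infty$, it follows that $[\tilde b(\xi)-\tilde b(0)]/\xi\to0$.
Hence $\mu_c\to R(w^\dagger)$ along any subsequence on which $\wf+\xi\to w^\dagger$.
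Therefore $\mu_c\to\mu_0$, and every such $w^\dagger$ minimizes $R$.
This proves (a).

In case (b) it shows that $\xi\to0$, so $\tilde b''(\xi')\to\kappa$ in \eqref{chord}.
Both bounds on the left side of \eqref{chord} apply.
Letting $t\to1$ from each side, after $\Delta\to0$, gives
\[
\frac\kappa2\,\xi^2\sim\frac N{f(v_h)}\,\Delta\ln\frac\xi\Delta .
\]
Thus $\sqrt\Delta\le\xi=O(\sqrt{\Delta\ln(1/\Delta)})$, and $\ln(\xi/\Delta)\sim\frac12\ln(1/\Delta)$.
The minimizers below the gap are $O(\Delta)=o(\xi)$, so (b) follows. $\square$

Both cases occur.
Suppose that $v_w$ is moved so that $\bar w\downarrow w_0$.
Then $\mu_0\to\infty$ while $K_0''$ stays bounded below, so $\mu_0K_0+U_0$ has positive second derivative on $[w_0,\bar w]$ and (b) holds.
In the limit $g_\rl\to0$ taken below, $R(\bar w)$ stays bounded, while $R(w_0)=U_0'(w_0)/|K_0'(w_0)|$ is of order $1/[g_\rl\ln(1/g_\rl)]$.
So (a) holds there.

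\emph{Proof of Theorem~\ref{t3}.}
Fix $v_\K<v_w<v_h<v_\rl<v_\Na$, and choose $g_\Na$ and $g_\K$ with $f(v_h)<j(v_h)$.
We let $\Delta\to0$, then $g_\rl\to0$, and then $\Delta_w\to0$.
Let $\omega$ be the height of the $w$ nullcline at $v_\K$.
As $\Delta_w\to0$, we have $\omega\to0$, while the height at $v_h$ tends to $1$.
As $g_\rl\to0$, we have $w_0\to0$, $\bar w\to\omega$ and $\psi_1(v_h)\to f(v_h)/j(v_h)\in(0,1)$.
Thus \eqref{S} and the condition for a single fixed point eventually hold.

Put $w=\wf+t(w_*-\wf)$.
As $g_\rl\to0$, $V(u)\to v_\K$ boundedly for $u>0$.
After the first two limits, therefore,
\[
K(w)\to\int_{t\omega}^{\omega}\ln\frac{\omega(1-u)}{u(1-\omega)}\,du\quad(0\le t\le1),\qquad
U(w)\to N\int_{v_\K}^{v_h}\frac{dv}{f-t\omega j}\quad(0<t\le1).
\]
After the third limit,
\[
\hat K(t)\equiv\frac{K(w)}{K(\wf)}\to1-t+t\ln t,\qquad \hat U(t)\equiv\frac{U(w)}{U(w_*)}\to1\qquad(0<t\le1).
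\]
Choose $t_1\in(0,\eta]$ with $1-t_1+t_1\ln t_1>1-\eta$.
Since $1-t+t\ln t>0$ for $t<1$, we can choose the parameters so that
\[
\hat K(1-t_1)+\hat U(t_1)>1,\qquad \hat K(t_1)>1-\eta,\qquad \hat U(t_1)>1-\eta .
\]
By monotonicity, $\hat K+\hat U$ exceeds $1$ on $[t_1,1-t_1]$ and exceeds $1-\eta$ on $[0,1]$.
Finally,
\[
B_\mu(w)=\hat K\,B_\mu(\wf)+\hat U\,B_\mu(w_*)\ge(\hat K+\hat U)\min\{B_\mu(\wf),B_\mu(w_*)\},
\]
where $B_\mu(\wf)=\mu K(\wf)$ and $B_\mu(w_*)=U(w_*)$.
This gives both the gap and the bounds on $E$. $\square$

\section{Supplementary: the numerical example}

No theorem depends on this section.
For the parameters in the main text, the extrema of the nullcline are near $(-43.8,0.057)$ and $(12.5,0.50)$, and rest is near $(-77.3,0.35)$.
The $w$ nullcline exceeds $0.8$ for $v\ge\vf$, so there is no other fixed point.
Put $d=V-v_\K$, so that $V'=-g_\K d/s$.
Differentiating the integral for $U$ at fixed $y$ gives
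\[
U'=\frac{Ng_\K}{s\,f(V)}\left[(\Delta+d)\,Q+\frac{\Delta}{f(V)}\int_{y_-}^{y_+}\frac{s\Delta y-g_\Na d}{(1-\theta y)^2}\,dy\right].
\]
Together with \eqref{zeros}, \eqref{roots} and \eqref{closed}, this yields the following rounded values.
\[
\begin{array}{c|ccccc|ccc}
w&\theta&\zeta&y_-&y_+&Q&U'/N&|K'|&\Lambda/N\\ \hline
0.075&0.0594&1.727&0.218&3.037&1.938&0.787&3.243&0.243\\
0.175&0.0641&3.742&0.024&6.026&2.155&0.272&1.332&0.204
\end{array}
\]
The decrease in $\Lambda$ is about $16\%$, far above the rounding error.

\end{document}
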